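\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{remark*}{Remark}
\newtheorem*{observation*}{Observation}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wmax}{\overline{W}}
\newcommand{\Wmin}{\underline{W}}
\newcommand{\mIn}{\mathrm{in}}
\newcommand{\mOut}{\mathrm{out}}
\let\phi\varphi
\let\epsilon\varepsilon

\begin{document}
\title{Feedback inhibition and the death of stochastic neural nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We extend Coregliano's characterization of death for finite stochastic neural nets
  without spontaneous activity to nets with inhibition, under conditions on the
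  potential decay that exponential decay always satisfies. Call a neuron persistent
  if it fires almost surely when left alone with a positive potential. If no neuron
  both excites and inhibits, the system dies almost surely from every state exactly
  when every excitatory cycle of persistent neurons has an excitatory path to a
  neuron that inhibits it. For influences of arbitrary sign, we prove a zero-one law
  for the least probability of death over initial states, and we show that death is
  undecidable.
\end{abstract}

\maketitle

\section{Introduction}
Starting from the model of Galves and L\"ocherbach~\cite{GL}, Coregliano~\cite{Cor}
defined a continuous time model for a finite neural net and determined when it dies,
i.e., has only finitely many discharges, provided that all influences between neurons
are non-negative. Call a neuron persistent if it fires almost surely when left alone
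with any positive potential. His theorem assumes positive initial potentials, no
spontaneous activity and a regularity condition on the decays. It says that the
probability of death is one if there is no directed cycle of persistent neurons, and
zero otherwise. In this work we allow negative influences.

The usual way to prove death is to show that the potentials keep returning to a
bounded set, from which the net has a fixed chance of falling silent. This is how
Duarte and Ost~\cite{DO} and Robert and Touboul~\cite{RT} treat excitatory nets with
exponential decay and no persistent neurons, and it is also the first step
in~\cite{Cor} and here. Inhibition brings new difficulties: its effect depends on the
size of the potentials, inhibitory neurons can silence each other, and the
probability of death can lie strictly between zero and one. We know of no earlier
criterion for nets with both persistent neurons and inhibition.

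After recalling the model, we consider influences of arbitrary sign. The only
hypothesis we add to those of~\cite{Cor} is that the potentials of inhibited
persistent neurons decay to zero. We prove that either death is impossible from one
of finitely many explicit states, or the number of discharges has an exponential
tail, uniformly in the initial state (Theorem~\ref{thm:zeroone}). We then prove that
no algorithm can tell which case holds, even for a fixed number of identical
persistent neurons with exponential decay (Theorem~\ref{thm:undec}). Undecidability
is known for other questions on networks with signed weights, such as stability of
saturated linear systems~\cite{BBKT} and stationarity of rectified Hawkes
processes~\cite{BK}.

The final section contains our main result (Theorem~\ref{thm:main}), which shows that
a graph criterion does exist under Dale's principle, i.e., when no neuron both
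excites and inhibits. The system then dies almost surely from every state if and only
if every excitatory cycle of persistent neurons receives feedback inhibition, however
weak. This needs two further conditions on the decays, which hold for exponential
decay and are void without inhibition. When the inhibitory connections form no cycle,
we also characterize when death is possible from positive initial potentials. The
theorem of~\cite{Cor} is the case without inhibition.

\section{Continuous time model}
In this section we recall the model of~\cite{Cor} and express the possibility of
death in terms of finite sequences of discharges.

\subsection{The model}
Let $I$ be a set of $N$ neurons. Each $i\in I$ has a non-decreasing rate function
$\phi_i\colon\RR_+\to\RR_+$, which vanishes exactly at $0$, and a Borel potential
decay $V_i\colon\RR_+\times\RR_+\to\RR_+$. The value $V_i(x,t)$ is non-decreasing in
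$x$ and non-increasing in $t$, and
\[
  V_i(x,0)=x,\qquad V_i(x,t+t')=V_i(V_i(x,t),t').
\]
We are also given influences $W_{i\to j}\in\RR$, with $W_{i\to i}=0$. We fix
$0<\Wmin\leq\Wmax$ such that every non-zero influence has absolute value in
$[\Wmin,\Wmax]$, and we write $x^+=\max\{x,0\}$ and
\[
  \Lambda_i(x,t)=\int_0^t\phi_i(V_i(x,r))\,dr,\qquad t\in[0,+\infty].
\]

A \emph{state} is a vector of potentials $u\in\RR_+^I$. In state $u$ we draw
independent wait times $T(i)\in(0,+\infty]$ with
$\PP(T(i)>t)=\exp(-\Lambda_i(u(i),t))$. If all of them are infinite, the system
\emph{dies}. Otherwise their minimum $t$ is almost surely attained by a single neuron
$i$, which \emph{fires}, and the procedure is repeated from the state $u'$ given by
\begin{equation}\label{eq:update}
  u'(i)=0,\qquad u'(j)=\bigl(V_j(u(j),t)+W_{i\to j}\bigr)^+\quad(j\neq i).
\end{equation}
(In~\cite{Cor} the left limit of $V_j(u(j),\cdot)$ at $t$ is used, which is almost
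surely the same.) We denote by $\PP_a$ the law of the process started from $a$ and by
$n_0$ the total number of discharges. The net is \emph{mortal} if
$\PP_a(n_0<+\infty)=1$ for every state $a$.

We say that $i$ \emph{excites} $j$ if $W_{i\to j}>0$ and that $i$ \emph{inhibits} $j$
if $W_{i\to j}<0$. These relations define digraphs $D$ and $D^-$ on $I$,
respectively. A neuron is \emph{reachable} from $i$ if there is a directed path in
$D$, possibly of length zero, from $i$ to it. Cycles are always directed, and a DAG
is a digraph without cycles.

Let $R$ be the set of \emph{persistent} neurons, those with
$\Lambda_i(x,+\infty)=+\infty$ for every $x>0$, and let $S$ be the set of neurons
with $\Lambda_i(x,+\infty)<+\infty$ for every $x$. Let $R_0$ be the set of persistent
neurons that no neuron inhibits. We will use the following conditions.
\begin{itemize}
\item[(A1)] We have $I=R\cup S$.
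\item[(A2)] If $j\in R\setminus R_0$, then $\lim_{t\to+\infty}V_j(x,t)=0$ for every
  $x$.
\end{itemize}

\begin{remark*}
  Condition (A1) follows from the hypotheses of the main theorem of~\cite{Cor}, as is
  shown at the start of its proof, and we assume it throughout. Condition (A2) is
  void when all influences are non-negative.
\end{remark*}

\subsection{Schedules}
A neuron is \emph{charged} if its potential is positive, and $Z(u)$ denotes the set
of charged persistent neurons in state $u$. A persistent neuron never becomes
uncharged through decay, since $V_i(x,t)=0$ for some $t$ makes $\Lambda_i(x,+\infty)$
finite.

A \emph{schedule} consists of a sequence of neurons $i_1,\ldots,i_n$ and of wait
times $t_1,\ldots,t_n>0$. From a state $u=u_0$ it produces states $u_1,\ldots,u_n$ by
the rule~\eqref{eq:update}. For a fixed schedule, the value $u_k(j)$ is a
non-decreasing function of $u(j)$ alone. The schedule is \emph{feasible} from $u$ if
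$V_{i_k}(u_{k-1}(i_k),t_k)>0$ for every $k$.

The probability that the first $n$ discharges are those of $i_1,\ldots,i_n$, with
wait times in a Borel set $\Omega$, is the integral over $\Omega$ of
\begin{equation}\label{eq:density}
  \prod_{k=1}^n\phi_{i_k}\bigl(V_{i_k}(u_{k-1}(i_k),t_k)\bigr)
  \exp\Bigl(-\sum_{j\in I}\Lambda_j(u_{k-1}(j),t_k)\Bigr).
\end{equation}
(For $n=0$ we give the empty schedule measure one.) This density is positive exactly
on feasible schedules.

\begin{lemma}\label{lem:schedule}
  We have $\PP_u(n_0<+\infty)>0$ if and only if, for some $i_1,\ldots,i_n$ and some
  set of wait times of positive Lebesgue measure, the schedule is feasible from $u$
  and $Z(u_n)=\varnothing$.
\end{lemma}

\begin{proof}
  The probability of having no discharge from $u_n$ is
  $\exp(-\sum_j\Lambda_j(u_n(j),+\infty))$. By (A1), it is positive if and only if
  $Z(u_n)=\varnothing$. The lemma follows from~\eqref{eq:density}, because there are
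  countably many finite sequences of neurons.
\end{proof}

When we say that we \emph{can} reach a set of states, we mean that this happens with
positive probability. By the Markov property, such statements can be concatenated.

For example, let $F\subset R$ be such that the induced digraph $D[F]$ is a DAG. We
can go through $F$ in a topological order and fire each neuron that is charged when
its turn comes, with wait times in any prescribed open interval. This takes at most
$|F|$ discharges and leaves all of $F$ uncharged. We call it \emph{flushing} $F$. In
the other direction, the cycle argument of~\cite{Cor} gives the following.

\begin{lemma}\label{lem:cycle}
  Suppose that a cycle $C$ of $D[R]$ has a charged neuron in state $a$, and that no
  neuron reachable from a charged neuron of $a$ inhibits a neuron of $C$. Then
  $\PP_a(n_0<+\infty)=0$.
\end{lemma}

\begin{proof}
  Only neurons reachable from the charged neurons of $a$ can ever fire. Hence a
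  charged neuron of $C$ stays charged until it fires, and at that moment its
  successor in $C$ is charged. Thus $Z$ is never empty.
\end{proof}

\section{Influences of arbitrary sign}
In this section we put no restriction on the signs of the influences.

\subsection{A zero-one law}
We will need to perturb the initial state of a schedule. Although the decays are not
assumed continuous, condition (A2) gives enough regularity for this.

\begin{lemma}\label{lem:regular}
  Suppose that $\lim_{t\to+\infty}V_j(x,t)=0$ for every $x$.
  \begin{itemize}
  \item[(a)] For $x\geq0$ and $c>0$, at most one $t$ satisfies $V_j(x,t)=c$.
  \item[(b)] If $V_j(x,\cdot)$ is continuous at $t>0$, then $V_j(\cdot,t)$ is
    right-continuous at $x$.
  \end{itemize}
\end{lemma}

\begin{proof}
  If $t<t'$ were two solutions in (a), then $V_j(c,k(t'-t))=c$ for all $k\in\NN$,
  against the hypothesis.

  For $x=0$, item (b) follows from $V_j(y,t)\leq y$. Let $x>0$ and $0<r<t$. There is
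  $y>x$ with $V_j(y,r)\leq x$, since otherwise $V_j(x+1,kr)>x$ for all $k\in\NN$. For
  all $x'\in[x,y]$ we then have
  \[
    V_j(x,t)\leq V_j(x',t)\leq V_j(V_j(y,r),t-r)\leq V_j(x,t-r),
  \]
  and it remains to let $r\to0$.
\end{proof}

For $i\in I$, let $w_i$ be the state given by $w_i(j)=W_{i\to j}^+$. It is the state
left by a discharge of $i$ when no other neuron is charged.

\begin{theorem}\label{thm:zeroone}
  Suppose that (A1) and (A2) hold. Then the following are equivalent.
  \begin{itemize}
  \item[(i)] We have $\PP_{w_i}(n_0<+\infty)>0$ for every $i\in R$.
  \item[(ii)] The net is mortal.
  \item[(iii)] There are $L\in\NN$ and $\delta\in(0,1)$ such that
    $\PP_a(n_0\geq kL)\leq(1-\delta)^k$ for every state $a$ and every $k\in\NN$.
  \end{itemize}
  In particular, the minimum of $\PP_a(n_0<+\infty)$ over all states $a$ exists and
  is either $0$ or $1$.
\end{theorem}

\begin{proof}
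  Clearly (iii) implies (ii) and (ii) implies (i), so we assume (i) and prove (iii).
  We first bring the potentials to a bounded set, by a quantitative form of the first
  step in~\cite{Cor}. Next we show that schedules leading from $w_i$ to death
  tolerate leftover potentials. Finally, we use these schedules to shrink $Z$ until
  it is empty.

  \medskip
  \emph{First step.}

  A neuron with $\Lambda_j(x,1)=0$ for all $x$ never fires and belongs to $S$, so we
  may delete it. We can then choose $K\geq N\Wmax$ with $\Lambda_j(K,1)>0$ for all
  $j$. Call a neuron \emph{high} if its potential exceeds $K$. If some neuron is
  high, then with probability at least
  \[
    \eta=\min_{j\in I}\bigl(1-e^{-\Lambda_j(K,1)}\bigr)
    \prod_{j\in I}e^{-\Lambda_j(K,1)}>0
  \]
  its wait time is at most $1$ and those of all neurons that are not high exceed $1$.
  In this case the next neuron to fire is high. A neuron that has fired cannot become
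  high within the next $N$ discharges. Hence, from any state and with probability at
  least $\eta^N$, we reach a state with no high neuron within $N$ discharges.

  \medskip
  \emph{Second step.}

  Fix $i\in R$. We claim that there are neurons $i_1,\ldots,i_n$, a set $\Omega_i$ of
  wait times of positive measure and $\epsilon_i>0$ with the following property. The
  corresponding schedules are feasible from $w_i$, and if a state $v$ satisfies
  \begin{equation}\label{eq:near}
    v(j)\geq w_i(j)\quad(j\in I),\qquad
    v(j)\leq w_i(j)+\epsilon_i\quad(j\in R\setminus R_0),
  \end{equation}
  then the states $v_k$ that they produce from $v$ satisfy
  \begin{equation}\label{eq:shrink}
    Z(v_n)\subset\{j\in Z(v):w_i(j)=0\}.
  \end{equation}

  Take the schedules given by Lemma~\ref{lem:schedule} for $u_0=w_i$. The state
  $u_{k-1}$ depends only on $t_1,\ldots,t_{k-1}$. Given these times, all but
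  countably many $t_k$ have the following two properties for every
  $j\in R\setminus R_0$:
  \begin{itemize}
  \item the monotone function $V_j(u_{k-1}(j),\cdot)$ is continuous at $t_k$;
  \item if $i_k$ inhibits $j$, then $V_j(u_{k-1}(j),t_k)+W_{i_k\to j}\neq0$ (by
    Lemma~\ref{lem:regular}(a)).
  \end{itemize}
  By Fubini's theorem, we may discard a null set and assume both for every $k$.

  Fix one of the remaining schedules and $j\in R$. If $u_k(j)=0$ for all
  $0\leq k\leq n$, then $w_i(j)=0$ and no $i_k$ excites $j$. Hence $v_n(j)\leq v(j)$,
  and $j$ does not violate~\eqref{eq:shrink}.

  Otherwise, since $u_n(j)=0$, there is $k$ with $u_{k-1}(j)>0=u_k(j)$. If $i_k=j$,
  then $v_k(j)=0$ for every $v$. If $i_k\neq j$, then $i_k$ inhibits $j$, because $j$
  is persistent. So $j\in R\setminus R_0$ and
  \[
    V_j(u_{k-1}(j),t_k)+W_{i_k\to j}<0.
  \]
  By Lemma~\ref{lem:regular}(b), applied to each of the first $k$ wait times, there
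  is $\epsilon>0$ such that this inequality also holds for $v_{k-1}(j)$ whenever
  $w_i(j)\leq v(j)\leq w_i(j)+\epsilon$. In both cases $v_k(j)=u_k(j)=0$, and
  therefore $v_n(j)=u_n(j)=0$.

  Thus for every remaining schedule some $\epsilon=1/m$, with $m$ a positive integer,
  works for all $j$. One value of $m$ then works on a set of positive measure, which
  proves the claim.

  \medskip
  \emph{Third step.}

  Let $\ell\geq1$ be an integer larger than the lengths of all the sequences chosen
  in the second step, and let $K'=K+N\ell\Wmax$. By (A2), there is $t_0$ such that
  $V_j(K',t_0)\leq\epsilon_i$ for all $i\in R$ and $j\in R\setminus R_0$.

  Let $y$ be a state with all potentials at most $K'$ and $Z(y)\neq\varnothing$. With
  probability at least
  \[
    \exp\Bigl(-\sum_{j\in S}\Lambda_j(K',+\infty)-\sum_{j\in R}\Lambda_j(K',t_0)\Bigr)>0,
  \]
  all wait times in $S$ are infinite and all wait times in $R$ exceed $t_0$. On this
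  event, almost surely some $i\in Z(y)$ fires after a time larger than $t_0$. The
  resulting state $v$ satisfies~\eqref{eq:near}, and the right hand side
  of~\eqref{eq:shrink} is contained in $Z(y)\setminus\{i\}$.

  By monotonicity, on $\Omega_i$ the density~\eqref{eq:density} for the process
  started from $v$ is at least
  \[
    \prod_{k=1}^n\phi_{i_k}\bigl(V_{i_k}(u_{k-1}(i_k),t_k)\bigr)
    \exp\Bigl(-\sum_{j\in I}\Lambda_j(K'+\ell\Wmax,t_k)\Bigr),
  \]
  where the states $u_k$ are still those produced from $w_i$. This function is
  positive and does not depend on $v$. Hence there is $\eta'\in(0,1)$, independent of
  $y$, such that with probability at least $\eta'$ we reach within $\ell$ discharges
  a state $y'$ with $Z(y')\subsetneq Z(y)$.

  After the first step, at most $N$ such rounds make $Z$ empty, and the potentials
  stay at most $K'$ throughout. With $L=N+N\ell+1$, it follows that
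  \[
    \PP_a(n_0<L)\geq\delta:=(\eta\eta')^N
    \exp\Bigl(-\sum_{j\in S}\Lambda_j(K',+\infty)\Bigr)
  \]
  for every $a$. The Markov property after $L,2L,\ldots$ discharges gives (iii).
\end{proof}

\subsection{Undecidability}
We now show that the conditions of Theorem~\ref{thm:zeroone} cannot be checked by an
algorithm. Until the end of this section all neurons have the decay $V(x,t)=xe^{-t}$
and the same rate function $\phi$, which is fixed and satisfies
\begin{equation}\label{eq:phi}
  \int_0^1\frac{\phi(x)}{x}\,dx=+\infty.
\end{equation}
All neurons are then persistent, conditions (A1) and (A2) hold, and $Z(u)$ is empty
only for $u=0$.

We reduce from the emptiness problem for probabilistic automata, as Blondel and
Tsitsiklis~\cite{BT} did for boundedness of matrix products. The version below is due
to Claus, combined with Neary's bound for Post's correspondence problem; a proof is
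given in~\cite[Theorem~5]{Rote}. Let $\pi=(0,1,0,\ldots,0)$ and
$f=(1,0,\ldots,0)^{\mathsf T}$ be vectors with nine coordinates.

\begin{fact}\label{fact:pfa}
  No algorithm decides, given rational row-stochastic $9\times9$ matrices
  $M_1,\ldots,M_5$, whether some finite product $M$ of them, with repetitions
  allowed, satisfies $\pi Mf>1/9$.
\end{fact}

Since $\pi f=0$, we may allow the empty product.

\subsubsection{The construction}
Two banks of nine neurons will pass a vector back and forth, multiplying it by one of
the matrices each time. A transfer may lose potential, and the result is tested only
at the end, an idea familiar from Petri nets with resets~\cite{AK}. Since neurons
fire in random order, we add monitors that stay charged if the order is wrong, and a
timer that keeps the decay from hiding such errors.

We first define a digraph $G$. Below, $b\in\{0,1\}$, $\bar b=1-b$,
$q\in\{1,\ldots,9\}$, and $\sigma$ ranges over the \emph{modes}
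$1,\ldots,5,\mIn,\mOut$.
\begin{itemize}
\item There are vertices $c_{b,0},\ldots,c_{b,9}$ and arcs $x_{b,q}$ from $c_{b,q-1}$
  to $c_{b,q}$. These arcs are the \emph{registers} of \emph{bank} $b$.
\item For each $(b,\sigma)$ there is a vertex $v_{b,\sigma}$, an \emph{entry arc}
  from $c_{b,9}$ to $v_{b,\sigma}$ and an \emph{exit arc} from $v_{b,\sigma}$ to
  $c_{\bar b,0}$. For each $q$ there is also an arc $p_{b,\sigma,q}$, called a
  \emph{pump}, from $v_{b,\sigma}$ to a new vertex, and an arc from that vertex back
  to $v_{b,\sigma}$.
\item There is a vertex $c_*$, with a \emph{halting arc} from each $c_{b,9}$ to
  $c_*$.
\end{itemize}
A \emph{block} of type $(b,\sigma)$ is a walk made of the entry arc of $(b,\sigma)$,
any number of the cycles of length two through $v_{b,\sigma}$, and the exit arc. A
walk from $c_{0,0}$ to $c_*$ first runs through bank $0$. It then repeatedly runs
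through a block of some type $(b,\sigma)$ followed by bank $\bar b$, with
$b=0,1,0,\ldots$, and it ends with a halting arc.

The neurons of our net are the arcs of $G$, a \emph{monitor} $m_v$ for each vertex
$v$ of $G$, two more monitors $z$ and $g$, and four neurons $s,\tau,d,d'$. Their
number does not depend on the matrices. The neurons \emph{attached} to a vertex $v$
are $m_v$ and those arcs leaving $v$ that are not registers. All influences are zero
except for the following.
\begin{enumerate}
\item An arc from $v$ to $v'$ has influence $1$ on the neurons attached to $v'$, and
  $-1$ on the neurons attached to $v$ other than itself.
\item The entry arc of $(b,\sigma)$ has influence $1$ on each register of bank $b$
  and $10$ on $z$. If $\sigma=\mIn$, it also has influence $-1$ on $g$.
\item For $\sigma\in\{1,\ldots,5\}$, the pump $p_{b,\sigma,q}$ has influence $-1$ on
  $x_{\bar b,q}$ and $M_\sigma(q,q')$ on each $x_{b,q'}$. The pumps $p_{b,\mIn,q}$
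  have influence $1$ on $x_{b,2}$ and $1/9$ on $z$. The pumps $p_{b,\mOut,q}$ have
  influence $-1$ on $x_{\bar b,1}$ and on $z$.
\item The halting arcs have influence $-1$ on every register and $-2$ on $\tau$. The
  timer $\tau$ has influence $-1$ on $m_{c_*}$.
\item The neuron $s$ has influence $1$ on $m_{c_{0,0}}$, on $g$ and on every
  register, influence $3$ on $\tau$, and influence $-1$ on $d$ and $d'$.
\item The monitors and $d'$ have influence $1$ on $d$. The neuron $d$ has influence
  $1$ on $d'$ and $s$, and $-4$ on every neuron outside $\{d,d',s\}$.
\end{enumerate}
We write $\one$ for a vector whose coordinates are all $1$.

\begin{lemma}\label{lem:yes}
  If $\pi Mf>1/9$ for some product $M$, then the net is mortal.
\end{lemma}

\begin{proof}
  By Theorem~\ref{thm:zeroone}, it is enough to show that we can reach $0$ from every
  state. If only $\tau$ is charged, we fire it. If another neuron is charged, we can
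  get $d$ charged, because $s$ and every arc excite a monitor, and the monitors and
  $d'$ excite $d$. We fire $d$ after waiting until all potentials are below $1$. Then
  only $d'$ and $s$ are charged, and firing $s$ after a wait longer than $\ln2$ gives
  the state $w_s$.

  Write $M=M_{\sigma_1}\cdots M_{\sigma_k}$, and let $\pi_0=\pi$ and
  $\pi_l=\pi_{l-1}M_{\sigma_l}$. Choose a positive integer $\nu$ such that all
  vectors $\nu\pi_l$ are integral and
  \begin{equation}\label{eq:nu}
    \nu\pi_kf>\nu/9+10(k+2).
  \end{equation}
  From $w_s$, fire the arcs of a walk from $c_{0,0}$ to $c_*$ whose blocks have modes
  $\mIn,\sigma_1,\ldots,\sigma_k,\mOut$, and then fire $\tau$. The first block fires
  pumps $\nu$ times, the block for $\sigma_l$ fires its $q$-th pump $\nu\pi_{l-1}(q)$
  times, and the last block fires pumps $\nu\pi_kf$ times.

  Suppose for a moment that all wait times are zero. Then each block $(b,\sigma)$
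  loads bank $b$, with the vectors $\one+\nu\pi_0,\ldots,\one+\nu\pi_k,\one$ in turn,
  and every neuron has potential at least $1$ when it fires. (The first discharge of
  each register uses the potential given by $s$.) By continuity, the schedule is
  feasible for all sufficiently small wait times.

  For all these wait times the final state is $0$. Indeed, each unit given to an
  attached neuron is removed at the next discharge, and the unit given to $g$ is
  removed by the first entry arc. The neuron $z$ receives all its excitation before
  any inhibition, so it ends at $0$ by~\eqref{eq:nu}. After the last block one bank
  fires, and the other has potentials at most $1$ and is emptied by the halting arc.
  Finally, $\tau$ fires last, and $s,d,d'$ are never excited.
\end{proof}

\begin{lemma}\label{lem:no}
  If $\pi Mf\leq1/9$ for every product $M$, then $\PP_{\one}(n_0<+\infty)=0$.
\end{lemma}

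\begin{proof}
  Suppose that some feasible schedule leads from $\one$ to $0$. We show that its
  final part is fast, then that this part follows a walk in $G$, and finally that
  such a walk leaves $z$ charged.

  \medskip
  \emph{First step.}

  The neurons $d$ and $d'$ excite each other and only $s$ inhibits them. So once one
  of them is charged, at least one stays charged until $s$ fires. Hence $s$ fires,
  and after its last discharge only arcs and $\tau$ fire. We put the origin of time
  at that discharge.

  Throughout the schedule, the potential of $\tau$ is at most $4$, and it is at most
  $1$ whenever $s$ is charged. Indeed, this holds in the state $\one$, it is
  preserved by decay and by the discharges of $s$ and $d$, and no other neuron
  excites $\tau$ or $s$.

  Let $i_1,\ldots,i_n$ be the arcs fired after time $0$, at times $r_1<\cdots<r_n$.
  Let $i_0=s$ and $r_0=0$, and regard $s$ as an arc with head $c_{0,0}$. The
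  discharge of $i_n$ charges the monitor of its head, and only $\tau$ may fire later.
  Hence $i_n$ is a halting arc and $\tau$ is still charged after it. Since $\tau$ is
  not excited after time $0$, no other $i_k$ is a halting arc, and $4e^{-r_n}>2$.
  Writing $\alpha_k=e^{r_k}$, we get
  \[
    1=\alpha_0<\alpha_1<\cdots<\alpha_n<2.
  \]

  \medskip
  \emph{Second step.}

  Rescale the potentials at time $t$ by $e^t$. They are then constant between
  discharges, and the discharge of $i_k$ adds $\alpha_kW_{i_k\to j}$ to each
  $j\neq i_k$, with truncation at $0$. A monitor $j\neq m_{c_*}$ does not fire after
  time $0$, is not influenced by $\tau$ and ends at $0$. As truncation only raises
  potentials, such a monitor satisfies
  \begin{equation}\label{eq:suffix}
    \sum_{l=k}^n\alpha_lW_{i_l\to j}\leq0\qquad(0\leq k\leq n).
  \end{equation}

  Suppose that for some $k<n$ the head $v$ of $i_k$ is not the tail of $i_{k+1}$, and
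  take the largest such $k$. Then $v\neq c_*$, and $i_{k+1},\ldots,i_n$ is a walk
  that neither starts nor ends at $v$. For $j=m_v$, each visit of this walk to $v$
  contributes a term $\alpha_l-\alpha_{l+1}$ to the sum in~\eqref{eq:suffix}, with
  distinct values of $l$. The sum is therefore at least
  $\alpha_k-(\alpha_n-\alpha_0)>0$, a contradiction.

  Hence $i_1,\ldots,i_n$ is a walk from $c_{0,0}$ to $c_*$. By~\eqref{eq:suffix} with
  $j=g$ and $k=0$, it has a block of mode $\mIn$.

  \medskip
  \emph{Third step.}

  Number the blocks $1,2,\ldots$ starting from the last one of mode $\mIn$. Suppose
  that block $l$ has type $(b,\sigma)$. Let $\beta_l$ be the factor $\alpha_k$ of its
  entry arc, let $y_l(q)$ be the sum of the factors of the discharges of
  $p_{b,\sigma,q}$ in the block, and let $|y_l|=\sum_qy_l(q)$. Let $X_l$ be the row
  vector of rescaled potentials of bank $b$ at the end of the block. Bank $b$ fired
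  just before the block and registers do not influence each other, so
  \[
    X_l=\beta_l\one+
    \begin{cases}
      |y_l|\pi, & \text{if }\sigma=\mIn;\\
      y_lM_\sigma, & \text{if }\sigma\in\{1,\ldots,5\};\\
      0, & \text{if }\sigma=\mOut.
    \end{cases}
  \]
  For $l\geq2$, bank $\bar b$ starts the block at $X_{l-1}$ and is not excited during
  it. All its registers are still charged at the end, because they fire next. Hence
  $y_l\leq X_{l-1}$ coordinatewise if $\sigma\in\{1,\ldots,5\}$, and
  $|y_l|\leq X_{l-1}f$ if $\sigma=\mOut$.

  For a row vector $X\in\RR_+^9$, let $\Psi(X)$ be the supremum of $XMf$ over all
  products $M$, including the empty one. The function $\Psi$ is monotone, subadditive
  and positively homogeneous, and
  \[
    \Psi(XM_\sigma)\leq\Psi(X),\qquad 0\leq Xf\leq\Psi(X),\qquad
    \Psi(\one)\leq9,\qquad\Psi(\pi)\leq1/9.
  \]
  Let $\zeta_l$ be the sum of $\alpha_kW_{i_k\to z}$ over the arcs of blocks
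  $1,\ldots,l$. We prove by induction that $\zeta_l>\Psi(X_l)$. For $l=1$ we have
  $\zeta_1=10\beta_1+|y_1|/9>\Psi(X_1)$. For $l\geq2$ we have
  \begin{align*}
    \zeta_l&=\zeta_{l-1}+10\beta_l>\Psi(X_{l-1})+9\beta_l\geq\Psi(X_l),
    &&\text{if }\sigma\in\{1,\ldots,5\};\\
    \zeta_l&=\zeta_{l-1}-|y_l|+10\beta_l>9\beta_l\geq\Psi(X_l),
    &&\text{if }\sigma=\mOut.
  \end{align*}
  In particular $\zeta_l>0$ for the last block. Arcs outside blocks do not influence
  $z$, so this contradicts~\eqref{eq:suffix} with $j=z$ and $i_k$ the entry arc of
  block $1$.
\end{proof}

\begin{theorem}\label{thm:undec}
  Suppose that all neurons have the decay $V(x,t)=xe^{-t}$ and a fixed rate function
  satisfying~\eqref{eq:phi}. There is $N\in\NN$ such that no algorithm, given a
  rational $N\times N$ matrix of influences, distinguishes mortal nets from nets with
  $\PP_{\one}(n_0<+\infty)=0$.

  In particular, it is undecidable whether the net is mortal, whether
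  $\PP_{\one}(n_0<+\infty)>0$ and whether $\PP_{\one}(n_0<+\infty)=1$.
\end{theorem}

\begin{proof}
  The influences above are rational and computable from $M_1,\ldots,M_5$. By
  Lemmas~\ref{lem:yes} and~\ref{lem:no}, such an algorithm would contradict
  Fact~\ref{fact:pfa}.
\end{proof}

\section{Nets obeying Dale's principle}
We return to general decays and rate functions. The net obeys \emph{Dale's principle}
if no neuron excites one neuron and inhibits another. Let $H$ be the set of neurons
that inhibit at least one neuron, and let
\[
  R_1=\{j\in R:\text{no neuron reachable from $j$ inhibits $j$}\}
\]
be the set of persistent neurons without feedback inhibition. Note that
$R_0\subset R_1\subset R$. The neurons of a cycle are reachable from each other, so
$D[R_1]$ is a DAG if and only if every cycle of $D[R]$ has a neuron that is inhibited
by a neuron reachable from the cycle.

Call a neuron $i$ \emph{slow} if $\lim_{t\to0}V_i(x,t)=x$ for every $x$ and
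$\lim_{x\to+\infty}V_i(x,t)=+\infty$ for every $t$. We need two more conditions.
\begin{itemize}
\item[(A3)] If a neuron of $H$ is reachable from $i$ (in particular if $i\in H$),
  then $V_i(x,t)>0$ for all $x>0$ and $t\geq0$.
\item[(A4)] Every cycle of $D^-$ contains a slow neuron.
\end{itemize}

\begin{remark*}
  For the decays $V'=-\mu V^\gamma$ studied in~\cite{Cor}, with $\mu>0$ and
  $\gamma\geq1$, we have
  $\Lambda_i(x,+\infty)=\mu^{-1}\int_0^x\phi_i(y)y^{-\gamma}\,dy$, and (A1)--(A3)
  hold for all rate functions and influences. Such a neuron is slow exactly when
  $\gamma=1$. So (A4) holds when the neurons of $H$ have exponential decay, and also
  whenever $D^-$ is a DAG.
\end{remark*}

We are ready for the characterization of death in the presence of inhibition.

\begin{theorem}\label{thm:main}
  Suppose that the net obeys Dale's principle and satisfies (A1)--(A4).
  \begin{itemize}
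  \item[(a)] The net is mortal if and only if $D[R_1]$ is a DAG. In that case there
    are $L\in\NN$ and $\delta\in(0,1)$ such that
    \[
      \PP_a(n_0\geq kL)\leq(1-\delta)^k
    \]
    for every state $a$ and every $k\in\NN$. Otherwise $\PP_{w_i}(n_0<+\infty)=0$ for
    every $i$ on a cycle of $D[R_1]$.
  \item[(b)] Suppose also that $D^-$ is a DAG and that $a(i)>0$ for every $i\in I$.
    Then $\PP_a(n_0<+\infty)>0$ if and only if $D[R_0]$ is a DAG.
  \end{itemize}
\end{theorem}

\begin{proof}
  We begin with (b). If $D[R_0]$ has a cycle, then death has probability zero by
  Lemma~\ref{lem:cycle}. Otherwise we flush $R_0\setminus H$. No neuron has been
  inhibited so far, so all of $H$ is still charged by (A3). We now fire each neuron
  of $H$ once, in an order in which none inhibits a later one. By (A2), we can take
  the first wait so long that all potentials in $R\setminus R_0$ fall below $\Wmin$.
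  These discharges excite no neuron, and they leave $H$ and $R\setminus R_0$
  uncharged. Hence $Z$ becomes empty, which proves (b).

  For (a), suppose first that $i$ lies on a cycle of $D[R_1]$. In the state $w_i$ the
  successor of $i$ on the cycle is charged, and every charged neuron is reachable
  from every neuron of the cycle. By the definition of $R_1$,
  Lemma~\ref{lem:cycle} applies and gives $\PP_{w_i}(n_0<+\infty)=0$.

  Suppose now that $D[R_1]$ is a DAG. By Theorem~\ref{thm:zeroone}, it is enough to
  show that we can make $Z$ empty from any state. This follows from the next claim:
  \emph{if $C$ is a strongly connected component of $D$, then from any state we can
  make all of $C\cap R$ uncharged, firing only neurons reachable from $C$.} Indeed,
  if we treat the components in a topological order, then a component is never
  excited after it has been treated.

  If $C\cap R\subset R_1$, we flush $C\cap R$. So we may assume that
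  $B=(C\cap R)\setminus R_1$ is not empty, and also that some $j_0\in C\cap R$ is
  charged. Let $H_C$ be the set of neurons of $H$ reachable from $C$. Every neuron of
  $B$ is inhibited by a neuron of $H_C$. If $|C|=1$ we again flush, so we assume
  $|C|\geq2$. Then every neuron of $C$ excites some neuron, and $C\cap H=\varnothing$
  by Dale's principle.

  Let $E\supset C$ be the set of neurons outside $H$ that are reachable from $C$ and
  from which a neuron of $H$ is reachable. By (A3), no neuron of $E\cup H_C$ becomes
  uncharged through decay.

  The plan is to use the activity of $C$ to load $H_C$ while the potentials in $C$
  stay bounded. We then push the charge of $C\cap R$ into $B$, let it decay and
  remove it by firing $H_C$. The last step checks that enough loading lets the
  neurons of $H_C$ survive their mutual inhibition.

  \medskip
  \emph{First step.}

  Fix a closed walk $j_0,j_1,\ldots,j_{\ell-1},j_0$ in $D[C]$ that visits all of $C$.
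  A \emph{round} fires $j_0,\ldots,j_{\ell-1}$ and then each neuron of $E\setminus C$
  once, in order of increasing distance from $C$ in $D$. No neuron is inhibited
  during a round. Moreover, every neuron of $(E\setminus C)\cup H_C$ is excited by a
  neuron of $E$ closer to $C$, namely its predecessor on a shortest path. Hence a
  round is feasible for all wait times, excites every neuron of $H_C$ and leaves
  $j_0$ charged.

  We perform $r\geq1$ rounds, where $r$ will be chosen later. A round has at most
  $\ell+N$ discharges and resets every neuron of $C$. So at the end all potentials in
  $C$ are at most $(\ell+N)\Wmax$, whatever $r$ and the wait times are.

  \medskip
  \emph{Second step.}

  Let $K=(\ell+2N)\Wmax$. Since $B\subset R\setminus R_0$, condition (A2) gives $t_0$
  such that $V_j(K,t_0)\leq\Wmin$ for every $j\in B$. All wait times in this step are
  taken in $(t_0,t_0+1)$.

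  We first flush $C\cap R_1$, after which the potentials in $C$ are at most $K$. We
  then fire each neuron of $H_C$ once. Those that are not slow come first, in an
  order in which none inhibits a later one, which exists by (A4). The slow ones
  follow in any order.

  The discharges of $H_C$ excite no neuron, so $C\cap R_1$ stays uncharged. Each
  $j\in B$ has potential at most $\Wmin$ just before the first of these discharges
  and is inhibited by one of them, so it ends uncharged too. Thus the claim holds if
  the discharges of $H_C$ are feasible.

  \medskip
  \emph{Third step.}

  A neuron of $H_C$ that is not slow is charged after the first step and is not
  inhibited before its turn, so it can fire.

  Let $h\in H_C$ be slow. The second step has at most $N$ discharges. Each of those
  before the turn of $h$, together with its wait, takes the potential $x$ of $h$ to
  at least
  \[
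    \psi_h(x)=\bigl(V_h(x,t_0+1)-\Wmax\bigr)^+.
  \]
  The function $\psi_h$ is non-decreasing and tends to $+\infty$. Hence there is
  $x_0>0$ such that the first $N$ iterates of $\psi_h$ are positive at $x_0$, for
  every slow $h\in H_C$. So $h$ can fire in its turn if it ends the first step with
  potential at least $x_0$.

  None of $K$, $t_0$ and $x_0$ depends on $r$, so we may choose $r$ with
  $r\Wmin>x_0$. Let all wait times of the first step tend to zero. Since $V_h$ is
  non-decreasing in $x$ and $\lim_{t\to0}V_h(x,t)=x$, induction on the discharges
  shows that the lower limit of the potential of $h$ is at least the total excitation
  it has received. After $r$ rounds this total is at least $r\Wmin$. Therefore, for
  all sufficiently small wait times in the first step, every slow $h\in H_C$ ends
  that step above $x_0$. This proves the claim and the theorem.
\end{proof}

\begin{observation*}
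  Without inhibition, Dale's principle and (A2)--(A4) hold trivially, $D^-$ has no
  arcs and $R_0=R_1=R$. Theorem~\ref{thm:main} then gives the main theorem
  of~\cite{Cor}, together with a uniform exponential tail for $n_0$. In general, both
  criteria depend only on $R$ and on the signs of the influences, and can be checked
  from these data in polynomial time. The nets of Theorem~\ref{thm:undec} satisfy
  (A1)--(A4), so Dale's principle cannot be dropped from (a).

  We close with three examples. In all of them $\phi_i(x)=1$ for $x>0$, every neuron
  is persistent, the initial potentials are positive and unlisted influences are
  zero.

  First, the zero-one law of~\cite{Cor} for a single initial state fails with
  inhibition. Take neurons $1,2,h$ with exponential decay, $W_{1\to2}=W_{2\to1}=1$
  and $W_{h\to1}=-1/2$. Death has positive probability by (b). Survival also has
  positive probability, because $h$ may fire first, and then Lemma~\ref{lem:cycle}
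  applies. We do not characterize almost sure death from a single given state.

  Second, (A2) cannot be dropped. Adding $W_{2\to h}=1$ to the previous net makes
  $D[R_1]$ a DAG, so the net becomes mortal. If we also remove the decay, it never
  dies. Indeed, the last discharge in $\{1,2\}$ would have to be that of $2$. After
  it $h$ fires at most once, so the potential of $1$ stays at least $1/2$.

  Third, (A4) cannot be dropped. Take neurons $1,2,3,h_1,h_2$ with the reciprocal
  decay $V(x,t)=x/(1+xt)$. Let $1,2,3$ excite each other with influence $1$, and let
  \[
    W_{3\to h_k}=1,\qquad W_{h_k\to k}=-1/2\qquad(k=1,2),\qquad
    W_{h_1\to h_2}=W_{h_2\to h_1}=-1.
  \]
  Here $R_1=\{3,h_1,h_2\}$ induces a DAG. For the system to die, the last discharge
  in $\{1,2,3\}$ must be that of $3$, which leaves $1$ and $2$ with potentials at
  least $1$. Each $h_k$ must then fire exactly once, and at least one unit of time
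  later. By that time both have potential below $1$, so the first to fire silences the
  other, and the system never dies.
\end{observation*}

\end{document}
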